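# Idealized Distributions via Capped Density Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can decide when to abstain by comparing the data distribution with an idealized one, which minimizes the classifier's risk plus a $\varphi$-divergence penalty. The main theorem of Soen, Husain, Schulz and Nguyen expresses the optimal density ratio through the inverse of $\varphi'$ and two Lagrange multipliers. We prove this theorem with a single comparison. We cap the candidate formula at the optimal ratio plus two, normalize it by the intermediate value theorem, and observe that it improves on the optimum unless the two coincide. The proof uses no multiplier theorem, duality or variation of the objective. It holds on every probability space, with no bound on the loss and no growth condition on $\varphi$.

## 1 Introduction

When errors are costly, a model should be able to decline to predict. Chow's rule does so whenever the conditional risk exceeds a fixed cost [2]. Soen et al. [1] obtain rejectors differently: they reweight the data towards inputs on which the model does well, and reject the inputs that receive little weight. The construction has since been used for learning to defer [3]. Their closed-form rejectors all follow from one result, [1, Theorem 3.3], which identifies the optimal weight as

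$$
\rho(x)=(\varphi')^{-1}\!\left(\frac{a(x)-L(x)+b}{\lambda}\right). \tag{1}
$$

Here $L$ is the conditional risk, $a$ enforces non-negativity and $b$ enforces normalization.

The *Lagrangian* approach of [1] introduces $a$ and $b$ and sets a functional derivative to zero. It takes the existence of the multipliers for granted. On a finite domain the Karush–Kuhn–Tucker theorem supplies them. In general the constraint set has empty interior and the calculation is only formal; see [4] for a discussion.

A *verification* approach shows that the formula is optimal once some $b$ normalizes it. Such a $b$ is either assumed [5] or obtained from a growth condition [6]. To show that *every* optimum has this form, one can use *convex duality* [7, 8] or *exchange* small amounts of mass, as in Gibbs' lemma [9]. The closest recent statement is that of Westerhout and Nguyen [10, Theorem 1], who give a necessary and sufficient condition for real-valued losses and convex generators finite on $(0,\infty)$.

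In this work, we let the optimum normalize its own competitor. Let $\rho_b$ be the candidate formula with parameter $b$. Its mass can jump from below one to infinity as $b$ increases, so the intermediate value theorem does not apply to it. But if $\rho$ is optimal, then

$$
\sigma_b=\min\{\rho_b,\ \rho+2\}
$$

has continuous mass, which equals one for some $b$. A pointwise comparison forces $\sigma_b=\rho$. The cap is then never reached, so $\rho=\rho_b$.

Our contributions are:

- a three-step proof of (1), which constructs both multipliers and also gives the converse and uniqueness;
- a short extension to generators that are neither differentiable nor strictly convex;
- a derivation, from the same argument, of the KL and $\alpha$-divergence rejectors of [1].

The statements are essentially known, and the contribution is the proof. It is given in full in Appendix A.

## 2 Preliminaries

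**Notation.** Let $P$ be a probability measure on an arbitrary measurable space $\mathcal X$, with expectation $\mathbb E$. A *density ratio* is a measurable $\rho\colon\mathcal X\to[0,\infty)$ with $\mathbb E\rho=1$. We write $[z]_+=\max\{z,0\}$.

**Learning with Rejection.** For a model $h$ and a loss $\ell\ge0$, the conditional risk is $L(x)=\mathbb E[\ell(Y,h(x))\mid X=x]$, written $L'$ in [1]. At cost $c$, a rejector $r\colon\mathcal X\to\{0,1\}$ has risk $\mathbb E[(1-r)L+cr]$. This is minimized by rejecting when $L\ge c$, which for the Bayes-optimal $h$ is Chow's rule. Unless stated otherwise, $L$ below is any measurable real-valued function.

**Divergences.** As in [1], a *generator* is a convex lower semi-continuous $\varphi\colon\mathbb R\to(-\infty,\infty]$ with $\varphi(1)=0$. The divergence of $Q$ from $P$ is $\mathbb E\,\varphi(dQ/dP)$ if $Q\ll P$, and $+\infty$ otherwise.

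Let $I=(z_-,z_+)$ be the interior of $\{z\ge0:\varphi(z)<\infty\}$. For all $\alpha$-divergences, $I=(0,\infty)$. We assume $1\in I$, since otherwise $P$ is the only distribution with finite divergence.

**Inverse Derivative.** Formula (1) presupposes that $\varphi'$ is injective, so that $\varphi$ is strictly convex on $I$. For such $\varphi$, let $\varphi'$ denote the right derivative and put

$$
G(u)=\sup\{z\in I:\varphi'(z)\le u\}\in[z_-,z_+],\qquad \sup\emptyset:=z_- .
$$

This is $(\varphi')^{-1}$, extended to all of $\mathbb R$. It may take the value $+\infty$.

## 3 Idealized Distributions via Capping

**Definition 3.1** (following [1]). Fix $\lambda>0$. For a density ratio $\rho$, let

$$
J(\rho)=\mathbb E\,[L\rho+\lambda\varphi(\rho)],
$$

with $J(\rho)=+\infty$ if the positive part of the integrand is not integrable. A minimizer $\rho$ is *optimal*, and $Q=\rho P$ is then an *idealized distribution*.

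Throughout, we assume that $\inf J$ is finite. This holds for any model of finite risk: if $L\ge0$, Jensen's inequality gives $0\le\inf J\le J(1)=\mathbb EL$.

For $b\in\mathbb R$, define the pointwise cost and, for strictly convex $\varphi$, the candidate ratio:

$$
F_b(x,z)=(L(x)-b)\,z+\lambda\varphi(z),\qquad \rho_b(x)=G\!\left(\frac{b-L(x)}{\lambda}\right).
$$

**Theorem 3.2.** *Let $\varphi$ be strictly convex on $I$.*

1. *A density ratio $\rho$ is optimal if and only if $\rho=\rho_b$ almost surely for some $b\in\mathbb R$. There is at most one optimal ratio, up to null sets.*
2. *If $\varphi$ is differentiable on $I$, the optimal ratio satisfies (1) almost surely, with $\varphi'$ extended to finite endpoints by its limits. The multiplier satisfies $a=0$ where $\rho\in I$, $a\ge0$ where $\rho=z_-$, and $a\le0$ where $\rho=z_+$. In particular, when $I=(0,\infty)$, we have $a\ge0$ and $a\rho=0$.*

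Part 2 is [1, Theorem 3.3], with $Q=\rho P$ the idealized distribution. An endpoint other than $0$ can be reached only if $\varphi$ has finite slope there and then jumps to $+\infty$.

The inverse in (1) does not exist for generators such as that of total variation. The same argument still identifies the optimal ratios.

**Theorem 3.3.** *For any generator with $1\in I$, a density ratio $\rho$ is optimal if and only if there is a $b\in\mathbb R$ such that, for almost every $x$, the value $\rho(x)$ minimizes $F_b(x,\cdot)$ over $[0,\infty)$.*

This is the pointwise condition of [10, Theorem 1]. Neither theorem asserts that an optimum exists, and it need not, as is known [5, 7, 10].

**Example 3.4.** Take $P$ uniform on $[0,1]$, $L(x)=4\sqrt x$, $\lambda=1$ and $\varphi(z)=-\log z$. For $b\le0$ we have $\rho_b=1/(L-b)$, so $\mathbb E\rho_b\le1/2$. For $b>0$, $\rho_b$ is infinite on a set of positive probability. No $b$ normalizes $\rho_b$, so there is no optimum. This jump in mass is what the cap removes.

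**Connections to Earlier Proofs.** The difficulty in Theorem 3.2 is to produce $b$ from an optimum.

- Duality obtains $b$ as a subgradient of the optimal value, viewed as a function of the total mass. It then needs an interchange of minimization and integration; see [7, Theorem 1.1 and Section 4].
- The exchange argument, on a general space, extracts two sets on which marginal costs are uniformly separated and moves mass between them. It then places $b$ between an essential supremum and an essential infimum, and checks that $b$ is finite.

Our proof replaces these steps with one explicit competitor and one scalar equation, $\mathbb E\sigma_b=1$. Optimality is used once, and the function $a$ plays no role until the formula is rewritten as (1).

Several ingredients are classical. Building a competitor of the right mass and comparing pointwise is the logic of the Neyman–Pearson lemma [11]. The converse is Everett's sufficiency argument [12]. The intermediate value theorem is applied to the uncapped mass, under extra hypotheses, in [10, Proposition 3]. Densities with prescribed pointwise bounds are studied in [13], and the quadratic term in Appendix B is Moreau's proximal penalty [14]. What we add is to place the cap above the unknown optimum, where it is both integrable and inactive.

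## 4 Closed-Form Rejectors

In this section $L\ge0$. The ratio rejector of [1] rejects $x$ when $\rho(x)\le\tau$.

### 4.1 KL-Divergence

**Corollary 4.1.** *For $\varphi(z)=z\log z-z+1$, the optimal ratio is $e^{-L/\lambda}/Z$, where $Z=\mathbb E\,e^{-L/\lambda}$. With $\tau=e^{-c/\lambda}/Z$, its rejector rejects exactly when $L\ge c$.*

This gives [1, Corollary 4.1] and, for the Bayes-optimal model, the recovery of Chow's rule in [1, Theorem 4.2].

### 4.2 Alpha-Divergences

Adding a multiple of $z-1$ to $\varphi$ does not change $J$. For $\alpha\ne1$, we may therefore take the $\alpha$-divergence generator to have $\varphi'(z)=\frac{2}{\alpha-1}z^{(\alpha-1)/2}$.

**Corollary 4.2.** *For $\alpha\neq1$, a density ratio is optimal if and only if, for some $\beta\in\mathbb R$, it is almost surely equal to*

$$
\left[\frac{\alpha-1}{2}\left(\beta-\frac{L}{\lambda}\right)\right]_+^{2/(\alpha-1)},
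$$

*where a negative power of $0$ is $+\infty$. Moreover:*

- *for $\alpha>1$, an optimum always exists;*
- *for $\alpha<1$, any optimum is almost surely positive, so $a=0$;*
- *for $\alpha=3$ and $\lambda\ge\sup L-\mathbb EL$, the optimum is $1+(\mathbb EL-L)/\lambda$.*

This covers [1, Theorem 4.5 and Corollaries 4.6–4.8].

## 5 Limitations and Conclusions

The form of an idealized distribution follows from one-variable convexity, dominated convergence and the intermediate value theorem. The argument relies on having a single equality constraint, so it does not replace the multi-constraint theory of [7]. We do not revisit the sampling bounds or experiments of [1].

We have not found the capping argument in the literature, although so elementary a device may have been used before. The proof of [10, Theorem 1] is in a supplement that we have not seen, so our comparison with that paper concerns its statements only.

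---

# Supplementary Material

## A Proof of Theorem 3.2

We first record two one-variable facts.

**(G1)** *$G$ is continuous and increases from $z_-$ to $z_+$.* Indeed, it is non-decreasing with values in $[z_-,z_+]$, and it skips no value in $I$ because $G(\varphi'(z))=z$.

**(G2)** *On $[z_-,z_+]\cap\mathbb R$, the function $F_b(x,\cdot)$ strictly decreases up to $\rho_b(x)$ and strictly increases after it.* Indeed, with $u=(b-L(x))/\lambda$, its slope $\lambda(\varphi'(z)-u)$ is negative for $z<G(u)$ and positive for $z>G(u)$. At finite endpoints, $\varphi$ equals its one-sided limit by lower semi-continuity. Elsewhere on $[0,\infty)$ it is $+\infty$.

**Proof of part 1.** Let $\rho$ be optimal.

*Step 1: cap.* Put $\sigma_b=\min\{\rho_b,\rho+2\}$. By (G1) and dominated convergence, $b\mapsto\mathbb E\sigma_b$ is continuous, with

$$
\lim_{b\to-\infty}\mathbb E\sigma_b=z_-<1,\qquad
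\lim_{b\to+\infty}\mathbb E\sigma_b\ge\min\{z_+,2\}>1 .
$$

Fix $b$ with $\mathbb E\sigma_b=1$.

*Step 2: compare.* By (G2), $\sigma_b(x)$ is the unique minimizer of $F_b(x,\cdot)$ on $[0,\rho(x)+2]$. Hence

$$
F_b(x,\sigma_b(x))\le F_b(x,\rho(x)),
$$

with equality only where $\sigma_b(x)=\rho(x)$. The two sides have expectations $J(\sigma_b)-b$ and $J(\rho)-b$, and the latter is finite. Since $\rho$ is optimal, $\sigma_b=\rho$ almost surely.

*Step 3: uncap.* As $\rho<\rho+2$, the equation $\min\{\rho_b,\rho+2\}=\rho$ gives $\rho_b=\rho$.

Conversely, suppose that a density ratio $\rho$ equals $\rho_b$ almost surely, and let $\sigma$ be any density ratio. By (G2), $F_b(\cdot,\rho)\le F_b(\cdot,\sigma)$, strictly where $\sigma\ne\rho$. Taking expectations gives $J(\rho)\le J(\sigma)$. Thus $J(\rho)=\inf J$ is finite, and the inequality is strict unless $\sigma=\rho$ almost surely. ∎

**Proof of part 2.** Set $u=(b-L)/\lambda$, so that $\rho=G(u)$, and define $a=\lambda(\varphi'(\rho)-u)$. This definition rearranges to (1). On $I$, we have $\varphi'<u$ to the left of $\rho$ and $\varphi'>u$ to its right. Taking one-sided limits shows that $a$ is finite, with $a\ge0$ if $\rho<z_+$ and $a\le0$ if $\rho>z_-$. ∎

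## B Proof of Theorem 3.3

Sufficiency follows by taking expectations, as in Appendix A.

For necessity, let $\rho$ be optimal. Step 1 and the first sentence of Step 2 hold for every density ratio and every real-valued loss, since they do not involve $J$. Apply them with the loss $L-2\rho$ and the generator $\varphi(z)+(z^2-1)/\lambda$, which is strictly convex and has the same interval $I$. Up to a term free of $z$, the pointwise cost becomes

$$
F_b(x,z)+(z-\rho(x))^2 .
$$

We obtain a number $b$ and a density ratio $\sigma$ such that $\sigma(x)$ minimizes this cost on $[0,\rho(x)+2]$. In particular,

$$
F_b(\cdot,\sigma)+(\sigma-\rho)^2\le F_b(\cdot,\rho).
$$

Taking expectations and using optimality gives $\sigma=\rho$ almost surely.

Fix $x$ with $\sigma(x)=\rho(x)$ and drop it from the notation. For $z\ge0$ and small $t>0$, the point $\rho+t(z-\rho)$ lies in $[0,\rho+2]$. Minimality and convexity give

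$$
F_b(\rho)\le(1-t)F_b(\rho)+tF_b(z)+t^2(z-\rho)^2 .
$$

Hence $F_b(\rho)\le F_b(z)+t(z-\rho)^2$, and we let $t\downarrow0$. ∎

## C Proof of Corollary 4.1

Here $G=\exp$ and $0<Z\le1$. The choice $b=-\lambda\log Z$ makes $\rho_b=e^{-L/\lambda}/Z$ a density ratio, which is optimal by Theorem 3.2. Finally, $e^{-L/\lambda}/Z\le e^{-c/\lambda}/Z$ if and only if $L\ge c$. ∎

## D Proof of Corollary 4.2

Inverting $\varphi'$ gives $G(u)=\left[\frac{\alpha-1}{2}u\right]_+^{2/(\alpha-1)}$. The formula is then Theorem 3.2 with $\beta=b/\lambda$.

For $\alpha>1$, we have $\rho_b\le G(b/\lambda)<\infty$. By dominated convergence, $\mathbb E\rho_b$ is continuous in $b$ and tends to $0$ as $b\to-\infty$. By monotone convergence, it tends to $\infty$ as $b\to\infty$. So some $\rho_b$ is a density ratio, and it is optimal.

For $\alpha<1$, $G$ is positive everywhere, so $a\rho=0$ gives $a=0$.

For $\alpha=3$, take $\beta=1+\mathbb EL/\lambda$. Then $\beta-L/\lambda$ has mean one, and it is non-negative by the assumption on $\lambda$. ∎
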